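# The Parallel Complexity of Convex Discrete Time Optimal Control with Black-Box Linear Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines, up to logarithmic factors, the worst-case time in which $P$ processors can solve a convex discrete-time optimal control (DTOC) problem with $K\ge P$ time steps. The control cost is strongly convex and may include constraints, and the observation cost is convex and smooth. The dynamics are linear and are accessed only through forward and adjoint time steps. Only these steps are counted, and arithmetic is exact. No dissipativity, controllability or coarse propagator is assumed. The optimal time is an explicit function of the singular values of lagged Hankel matrices of the control-to-observation map. The upper bound is attained by a randomized method that splits this map by lag, compresses each part, and evaluates each remainder at its own rate. The lower bound holds for all randomized methods, already for linear-quadratic problems with orthogonal propagators and large state dimension. If the Hankel singular values are bounded by $\sigma k^{-a}$ at every lag, with $\sigma\ge1$ and $a>0$, the optimal speed-up is $\min\{P^{a},\sigma\}^{1/(1+a)}$, whereas deterministic methods obtain none, again up to logarithms.

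**Key words** Optimal control, parallel-in-time methods, Hankel singular values, randomized algorithms, oracle complexity

**AMS subject classifications** 49M27, 65Y05, 65Y20, 68Q17

## 1 Introduction

We determine how much parallel-in-time methods can gain for convex DTOC problems with linear dynamics that are available as a time-stepping code. Let $s_k(d)$ bound the $k$th singular value of every map from the controls up to some time to the observations at least $d$ steps later. For strongly convex control costs and smooth convex observation costs, we show that the worst-case number of rounds of $P\le K$ simultaneous time steps is

$$
T_\varepsilon(P)=\max_{d:\ s_1(d)>\varepsilon}\ \min_{k\ge0}\Big\{k\,\frac KP+\Big(d+\frac KP\Big)\big(1+s_{k+1}(d)\big)\Big\},\tag{1.1}
$$

up to logarithmic factors in the time and in the tolerance $\varepsilon$. At lag $d$, the leading $k$ directions can be learned by independent sweeps, which parallelize perfectly. The remaining directions require $1+s_{k+1}(d)$ dependent sweeps, each with latency $d$.

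The question comes from the gradient-type method of Deng and Heinkenschloss [6], which pipelines state and adjoint sweeps across time subintervals. They observe nearly perfect speed-up until a problem-dependent number of subintervals is reached. They leave open how convergence depends on the problem data, and ask for parallel-in-time versions of faster methods such as conjugate gradients. Formula (1.1) includes $P=1$, so it measures speed-up against the best sequential method. It shows that the limiting quantity is the memory that remains after the leading modes have been removed. In particular, speed-up is possible for systems that forget nothing.

Convergence and scalability results for time decomposition typically use special structure, such as diffusive dynamics [10], [15] or exponential decay of sensitivity [20]. In the other direction, [5] shows that pipelining cannot help span-restricted methods for general smooth objectives in high dimension. Randomized low-rank approximations are used to parallelize data assimilation in [2], [18] and as coarse solvers in [11]. They also underlie the analysis of block conjugate gradients in [4]. For quadratic costs, such techniques give a bound like (1.1) with $d=K$ and with the singular values of the entire control-to-observation map. They do not give the dependence on the lag or a matching lower bound. The randomized lower bounds in [3], [7] count matrix-vector products. Here we must limit products and rounds simultaneously, and must allow sweeps that start at any time from any state.

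Our method combines the block partition of hierarchical matrices [12], randomized compression [13], [14], reflected gradient steps [16], and the multi-timescale averaging of Zhang and Jaillet [19]. The main new tools are in the lower bound. They are a martingale estimate for the resolvent of a partially known Haar matrix (Lemma 4.3), and a simulation that converts latency into a limit on adaptivity (Lemma 4.4).

Section 2 states the problem and the cost model. Section 3 derives the method and proves the upper bound, and Section 4 proves the lower bounds. Section 5 evaluates (1.1) for conservative and parabolic problems.

## 2 Problem and Cost Model

The DTOC problem is

$$
\text{minimize }\sum_{t=0}^{K-1}\big[f_t(u_t)+h_t(z_t)\big]\tag{2.1a}
$$

$$
\text{subject to } y_0=0,\qquad \begin{bmatrix}y_{t+1}\\ z_t\end{bmatrix}=M_t\begin{bmatrix}y_t\\ u_t\end{bmatrix},\qquad M_t=\begin{bmatrix}A_t&B_t\\ C_t&D_t\end{bmatrix}.\tag{2.1b}
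$$

Each $f_t$ is proper, closed and 1-strongly convex, and may take the value $+\infty$. Each $h_t$ is convex with 1-Lipschitz gradient. Other constants are absorbed by scaling $u_t$ and $z_t$. Dimensions are finite and may depend on $t$. Initial data, sources and linear state costs can be moved into $f_t$ and $h_t$ by one state and one adjoint solve. Thus (2.1) contains the problem of [6] after $2K$ preliminary time steps.

Write $f=\sum f_t$ and $h=\sum h_t$. Eliminating the states gives $z=Gu$ with $G$ block lower triangular. If $u_*$ is the optimal control, then $\zeta_*=(u_*,\nabla h(Gu_*))$ is the unique solution of

$$
0\in F(\zeta)+S(G)\zeta,\qquad F=\partial f\times\partial h^*,\qquad S(G)=\begin{bmatrix}0&G^T\\-G&0\end{bmatrix}.\tag{2.2}
$$

The operator $F$ is maximal monotone and 1-strongly monotone, and $S(G)$ is skew-symmetric. We say that $\hat u$ has *accuracy* $\varepsilon$ if $\|\hat u-u_*\|\le\varepsilon\|\zeta_*\|$.

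A *call* applies one $M_t$ or $M_t^T$ to one arbitrary vector. A *round* consists of at most $P$ calls, whose time indices and inputs may depend on all earlier rounds and on random numbers. We assume $1\le P\le K$ and set $b=K/P$. A method knows the dimensions and the costs $f,h$. Communication and all other computations are free, and arithmetic is exact.

For $0\le d<K$ and $0\le\tau<K-d$ define the Hankel matrix with lag $d$,

$$
H(\tau,d)=(G_{t,t'})_{t\ge\tau+d,\ t'\le\tau}.
$$

These are submatrices of $G$, and for $d=1$ they are the Hankel operators of time-varying system theory [8]. A *profile* is an array $s_k(d)\ge0$, $k\ge1$, $0\le d<K$, that is nonincreasing in $k$ and in $d$. The class $\mathcal C(s)$ consists of the problems whose singular values satisfy

$$
\sigma_k(H(\tau,d))\le s_k(d)\qquad\text{for all }k,\tau,d.
$$

Every problem has a smallest profile, obtained by maximizing over $\tau$. In (1.1), $k$ is an integer and an empty maximum is zero. Finally, let $n=2\lceil\log_2K\rceil+2$, and let $m$ be $K$ plus the total number of scalar control variables.

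## 3 Parallel-in-Time Multirate Method

### 3.1 Derivation of the Method

We first split $G$ by lag. The block diagonal and the first block subdiagonal form two parts, with lags $0$ and $1$. For $t\ge t'+2$ put $\delta_\ell=\lfloor t/2^\ell\rfloor-\lfloor t'/2^\ell\rfloor$. Since $\delta_{\ell+1}$ is $\delta_\ell/2$ rounded up or down, there is exactly one $\ell$ with $\delta_\ell\ge2>\delta_{\ell+1}$, and then $\delta_\ell\in\{2,3\}$. We assign $G_{t,t'}$ to the part indexed by $(\ell,\delta_\ell)$ and give this part the lag $2^\ell$. This yields at most $n$ nonempty parts,

$$
G=\sum_\nu G_\nu,\qquad\text{with lags }d_\nu .
$$

Each $G_\nu$ consists of blocks that join two dyadic time intervals. These blocks occupy disjoint rows and disjoint columns, and each is a submatrix of some $H(\tau,d_\nu)$.

A block is applied by a sweep of at most $4d_\nu+1$ steps started from the zero state. Its transpose is applied by the corresponding adjoint sweep. Each time step belongs to at most four sweeps of one part. In a greedy schedule, every round either makes $P$ calls or advances all unfinished sweeps. Hence all blocks of $G_\nu$, or their transposes, can be applied to $r\ge1$ vectors each in at most

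$$
4rb+4d_\nu+1\le5(rb+d_\nu)\tag{3.1}
$$

rounds. The same order results if each processor owns one time subinterval and the sweeps are pipelined as in [6].

We discard the parts with $s_1(d_\nu)\le\varepsilon$. From now on $\nu$ runs over the retained parts, whose sum is $G'$. Let $k_\nu$ attain the minimum in (1.1) at $d=d_\nu$, and set $\eta_\nu=2s_{k_\nu+1}(d_\nu)$.

For each block $X$ of $G_\nu$, draw a standard Gaussian matrix $\Omega$ with $2k_\nu+2$ columns. Let $Q$ be the orthogonal projector onto the range of $(XX^T)^qX\Omega$, where $q$ is chosen below. Replacing each $X$ by $QX$ gives an explicitly known matrix $\hat G_\nu$. Define

$$
\hat G=\sum_\nu\hat G_\nu,\qquad E_\nu=G_\nu-\hat G_\nu .
$$

The known part $\hat G$ is treated implicitly, and each remainder $E_\nu$ is evaluated at lagged iterates. Let $J_\nu$ be the smallest power of two with $J_\nu\ge\max\{1,4n\eta_\nu\}$. Let $J=\max_\nu J_\nu$, or $J=1$ if no part is retained. A *cycle* starts from $\zeta^{(0)}$ and computes $\zeta^{(1)},\dots,\zeta^{(J)}$.

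For each $\nu$, divide $\{1,\dots,J\}$ into $J_\nu$ consecutive groups of equal size. Let $\bar\zeta_\nu^{(i)}$ be the mean of the iterates in group $i$, and put $\bar\zeta_\nu^{(0)}=\bar\zeta_\nu^{(-1)}=\zeta^{(0)}$. With $i=i(\nu,j)$ the group containing $j$, define $\zeta^{(j)}$ by

$$
0\in F(\zeta^{(j)})+S(\hat G)\zeta^{(j)}+\sum_\nu\Big[S(E_\nu)\big(2\bar\zeta_\nu^{(i-1)}-\bar\zeta_\nu^{(i-2)}\big)+2\eta_\nu\big(\zeta^{(j)}-\bar\zeta_\nu^{(i-1)}\big)\Big].\tag{3.2}
$$

The operator acting on $\zeta^{(j)}$ is maximal and strongly monotone, so (3.2) has a unique solution. It plays the role of a coarse problem. Its solution needs no calls beyond one application of $S(E_\nu)$ per group.

**Algorithm 1** (parallel-in-time multirate method)

1. Compute $\hat G_\nu$ for all retained parts, and set $\zeta=0$.
2. Repeat $\lceil\log_2(1/\varepsilon)\rceil$ times: run one cycle from $\zeta^{(0)}=\zeta$, and replace $\zeta$ by $J^{-1}\sum_{j=1}^J\zeta^{(j)}$.
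3. Return the control component of $\zeta$.

### 3.2 Convergence Proof

**Theorem 3.1** *Let $\varepsilon,\delta\in(0,1/2]$. For every problem in $\mathcal C(s)$, Algorithm 1 with a suitable $q=O(\log(m/\delta))$ returns a feasible control that has accuracy $2n\varepsilon$ with probability at least $1-\delta$. It uses at most*

$$
C\,T_\varepsilon(P)\;n\,\big(\log(m/\delta)+n\log(1/\varepsilon)\big)
$$

*rounds, where $C$ is an absolute constant.*

The proof rests on a contraction estimate for one cycle. Let $\zeta'$ solve (2.2) with $G'$ in place of $G$.

**Lemma 3.2** *If $\|E_\nu\|\le\eta_\nu$ for all $\nu$, then $\|J^{-1}\sum_j\zeta^{(j)}-\zeta'\|\le\frac12\|\zeta^{(0)}-\zeta'\|$.*

*Proof:* Put $e_j=\zeta^{(j)}-\zeta'$ and $\mu_{\nu,i}=\bar\zeta_\nu^{(i)}-\zeta'$. Subtract the inclusion for $\zeta'$ from (3.2) and take the inner product with $e_j$. This gives

$$
\|e_j\|^2+\sum_\nu\big\langle S(E_\nu)(2\mu_{\nu,i-1}-\mu_{\nu,i-2})+2\eta_\nu(e_j-\mu_{\nu,i-1}),\,e_j\big\rangle\le0.\tag{3.3}
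$$

Fix $\nu$ and omit it from the notation. Write $S=S(E_\nu)$ and $\theta_i=\mu_i-\mu_{i-1}$, and define

$$
\mathcal E_i=\eta\|\mu_i\|^2-\langle S\theta_i,\mu_i\rangle+\tfrac\eta2\|\theta_i\|^2\ge0 .
$$

By Jensen's inequality and skew-symmetry, the mean over group $i$ of the $\nu$th term in (3.3) is at least

$$
\begin{aligned}
&\langle S(\mu_i-\theta_i+\theta_{i-1}),\mu_i\rangle+2\eta\langle\theta_i,\mu_i\rangle\\
&\quad=\mathcal E_i-\mathcal E_{i-1}+\tfrac\eta2\big(\|\theta_i\|^2+\|\theta_{i-1}\|^2\big)+\langle S\theta_{i-1},\theta_i\rangle\ \ge\ \mathcal E_i-\mathcal E_{i-1}.
\end{aligned}
$$

Since $\mathcal E_0=\eta\|e_0\|^2$, averaging (3.3) over $j$ yields

$$
\frac1J\sum_j\|e_j\|^2\le\sum_\nu\frac{\eta_\nu}{J_\nu}\|e_0\|^2\le\frac14\|e_0\|^2 .
$$

The claim follows by convexity. □

*Proof of Theorem 3.1:* We use two results from [13, Thms. 10.5 and 9.2]. First, let $\Omega$ be Gaussian with $2r$ columns, $r\ge2$, and let $Q$ project onto the range of $Y\Omega$. Then

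$$
\mathbb E\|(I-Q)Y\|_F\le\Big(3\sum_{j>r}\sigma_j(Y)^2\Big)^{1/2}.
$$

(If $2r$ exceeds a dimension of $Y$, the left side is zero.) Second, $\|(I-Q)X\|^{2q+1}\le\|(I-Q)Y\|$ for $Y=(XX^T)^qX$.

With $r=k_\nu+1$, Markov's inequality shows that $\|(I-Q)X\|\le2\sigma_{k_\nu+1}(X)$ except with probability $\sqrt{3m}\,2^{-2q-1}$. There are at most $6K$ blocks. Hence $q=O(\log(m/\delta))$ ensures $\|E_\nu\|\le\eta_\nu$ for all $\nu$ with probability at least $1-\delta$.

Each discarded part has norm at most $\varepsilon$. Strong monotonicity of $F+S(G')$ therefore gives

$$
\|\zeta'-\zeta_*\|\le\|G-G'\|\,\|\zeta_*\|\le n\varepsilon\|\zeta_*\| .
$$

By Lemma 3.2 the final error is at most $(n\varepsilon+\varepsilon(1+n\varepsilon))\|\zeta_*\|\le2n\varepsilon\|\zeta_*\|$. The returned control is a mean of feasible controls.

Compression takes $2q+2$ passes per part, each with at most $2k_\nu+2$ vectors. By (3.1) it costs at most $20(q+1)nT_\varepsilon(P)$ rounds. Since $J_\nu\le1+8n\eta_\nu$, a cycle costs at most

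$$
\sum_\nu10(b+d_\nu)J_\nu\le160\,n^2\,T_\varepsilon(P)
$$

rounds. □

**Remark 3.3** Knowledge of the profile can be dropped if $T_\varepsilon(P)$ is replaced by $K+T_0(P)$, computed from the problem's smallest profile. Retain all parts and compress them with $k_\nu=k$ for $k=P,2P,4P,\dots$. At each stage, $O(\log(m/\delta))$ steps of the power method with a Gaussian start give bounds $\|E_\nu\|\le\eta_\nu\le2\|E_\nu\|$ with the required probability. Stop when $(d_\nu+b)\eta_\nu\le4kb$ for all $\nu$. This test holds once $kb\ge T_0(P)$, because $k$ then exceeds every minimizer in (1.1). It also holds once $k\ge m$, so there are $O(\log m)$ stages. Their costs grow geometrically, and the final rank satisfies $kb\le\max\{K,2T_0(P)\}$.

## 4 Lower Bounds

**Theorem 4.1** *There are absolute constants $c,\varepsilon_0,\delta_0>0$ such that the following holds for every profile $s$, every $P\le K$ and every $\varepsilon\in(0,\varepsilon_0]$. Suppose that a randomized method uses at most $T$ rounds and attains accuracy $\varepsilon/10$ with probability at least $1-\delta_0$ on each problem in $\mathcal C(s)$. Then*

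$$
T\ge c\,T_\varepsilon(P).
$$

*It suffices to assume this for linear-quadratic problems with orthogonal $A_t$, at most $KT_\varepsilon(P)$ control variables, and unrestricted state dimension.*

### 4.1 Random Delay Lines

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. A complex problem is regarded as a real problem of twice the dimension. Fix a lag $d$, a size $k$, and real numbers $\alpha_0,\alpha_1$. Form

$$
N=\lfloor K/(d+1)\rfloor\ge K/(2d+2)
$$

consecutive *segments* of $d+1$ steps, numbered $0,\dots,d$ within each segment.

Each segment has its own state component $(y',y'')\in\mathbb F^{n_0}\times\mathbb F^k$, on which all other steps act as the identity. It also has its own independent Haar distributed matrices, $W$ on $\mathbb F^k$ and $O_1,\dots,O_d$ on $\mathbb F^{n_0}$. Let $\iota:\mathbb F^k\to\mathbb F^{n_0}$ be the coordinate inclusion. For $d\ge1$ the steps act as follows.

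- Step $0$ has a control $u\in\mathbb F^k$ and adds $(O_1\iota u,u)$ to the state.
- Step $i$, $1\le i<d$, replaces $y'$ by $O_{i+1}O_i^*y'$.
- Step $d$ keeps the state and observes $z=\alpha_0y''+\alpha_1W\iota^*O_d^*y'$.

There are no other controls or observations. For $d=0$ we set $z=(\alpha_0I+\alpha_1W)u$ directly.

All $A_t$ are orthogonal, and $G$ has one block $\alpha_0I+\alpha_1W$ per segment. A Hankel matrix contains at most one such block, and none if its lag exceeds $d$. Hence the problem belongs to $\mathcal C(s)$ if the blocks have real rank at most $r$ and norm at most $s_r(d)$.

We now describe the calls to one segment by sampling the $O_i$ only as they are needed. Deferred sampling of Haar matrices is standard; see, e.g., [7]. Call the input side of step $i$ *interface* $i$, for $1\le i\le d$. At each interface keep a list of *hidden vectors* $\xi$ and their images $O_i\xi$.

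To apply $O_i^*$ to an input, split it into a combination of listed images and an orthogonal remainder. The preimage of the remainder has a uniformly distributed direction orthogonal to the listed hidden vectors. We generate this direction by Gram–Schmidt from a new standard Gaussian vector, said to be *born at* $i$. To apply $O_i$ to a hidden vector, split it in the same way and give the remainder a uniformly distributed image orthogonal to the listed images. In each round all inputs are processed before any output. Thus a hidden vector moves by at most one interface per round.

Reserve $PT$ Gaussian vectors for each interface and collect them as the columns of $\Gamma$. Put $\Theta=\iota^*\Gamma$. Every hidden vector has the form $\xi=\iota a+\Gamma x$, where $a$ is a combination of the inputs at step $0$ and of $W^*$ times the adjoint inputs at step $d$. We call $a$ its *signal* and $\vartheta=\Theta x$ its *tag*. The procedure uses only the inner products

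$$
\xi^*\xi'=a^*a'+a^*\vartheta'+\vartheta^*a'+x^*\Gamma^*\Gamma x'\tag{4.1}
$$

of vectors at the same interface, the vectors $a+\vartheta$ at interface $1$, and the vectors $W(a+\vartheta)$ at interface $d$.

We have $\Gamma^*\Gamma=\Theta^*\Theta+\Sigma$, where $\Sigma$ is a Wishart matrix of fixed size with $n_0-k$ degrees of freedom, independent of $(\Theta,W)$. As $n_0\to\infty$, the density of $(\Sigma-\mathbb E\Sigma)/\sqrt{n_0}$ converges pointwise, and hence in $L^1$, to a nondegenerate Gaussian density. The shift $\Theta^*\Theta/\sqrt{n_0}$ tends to zero. Consequently the laws of $(W,\Theta,\Gamma^*\Gamma)$ and $(W,\Theta,\Sigma)$ differ by $o(1)$ in total variation.

The *ideal model* uses $\Sigma$ in place of $\Gamma^*\Gamma$ in (4.1), and stops with output zero if a Gram–Schmidt step is undefined. Passing to it changes the joint law of $W$ and the method's transcript by $o(1)$, uniformly over methods with $T$ rounds.

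**Lemma 4.2** *Under the assumptions of Theorem 4.1 with $\delta_0\le1/20$ and $\varepsilon_0<1$, the inequality $s_1(d)>\varepsilon$ implies $T\ge(d+b)/8$.*

*Proof:* Take $\mathbb F=\mathbb R$, $k=1$, $\alpha_0=0$ and $\alpha_1=\sigma=\min\{s_1(d),1\}$. Use the costs $u^2/2$ and $(z-1)^2/2$ in each segment. The optimal control of a segment is $\sigma W/(1+\sigma^2)$, where $W=\pm1$, and $\|\zeta_*\|^2=N/(1+\sigma^2)$. A control of accuracy $\varepsilon/10$ thus has the wrong sign in at most $N/50$ segments. The method therefore finds $W$ for a uniformly chosen segment with probability greater than $0.9$.

Suppose $T\le b/4$. There are at most $K/4$ calls, so a uniformly chosen step $i$ of the chosen segment is never called with probability at least $1/2$. Negating $W$ and all $O_l$ with $l>i$ preserves their law and changes only step $i$. Hence the method errs with probability at least $1/4$, a contradiction.

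Suppose $1\le T\le d/4$, and use the ideal model. Signals from step $0$ reach only interfaces $i\le T$. Vectors there involve only columns born at $i\le d/2$. Signals from step $d$ reach only interfaces $i>d-T$. Vectors there involve only columns born at $i>d/2$. At all other interfaces, (4.1) does not involve $\Theta$ or $W$. The transcript can thus be generated from $\Sigma$, the columns of $\Theta$ born at $i\le d/2$, and $W$ times the other columns. These are jointly independent of $W$. The success probability is at most $1/2+o(1)$, again a contradiction. □

### 4.2 Queries to a Haar Matrix

Consider a player who queries a Haar unitary $k\times k$ matrix $W$. Let $\mathcal D$ be the subspace on which $W$ is currently known. There are three kinds of queries.

- A *batch* reveals $W$ on a subspace chosen from the past.
- An *adjoint query* reveals $W^*z$ for a vector $z$ chosen from the past.
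- A *random query* reveals $(g,Wg)$ for a new, uniformly distributed unit vector $g\in\mathcal D^\perp$.

Fix a unit vector $e$ and define

$$
u(W)=\Big(I+\frac{\sigma^2}4(I-W)^*(I-W)\Big)^{-1}e,\qquad \gamma=(1+\sigma^2)^{-1/2}.
$$

**Lemma 4.3** *Let $100\le\sigma\le k$. Then $\mathbb E\,e^*u(W)=\gamma$ and $\mathbb E\|u(W)\|^4\le6\gamma^2$. If a player uses at most $\sigma/100$ batches and ends with $\dim\mathcal D\le k/40$, then its final information $\mathcal F$ satisfies*

$$
\mathbb E\big\|u(W)-\mathbb E[u(W)\mid\mathcal F]\big\|^2\ge\gamma/8 .
$$

*Proof:* Define $\rho$ by $\gamma=(1-\rho)/(1+\rho)$, and put $L=1/(1-\rho^2)$. Then $\sigma/4\le1/(4\gamma)\le L\le\sigma$. For a contraction $U$ let

$$
R(U)=(I-\rho U)^{-1},\qquad \Pi(U)=R(U)+R(U)^*-I .
$$

Since $\sigma^2/4=\rho/(1-\rho)^2$, we have $u(W)=\gamma\Pi(W)e$.

i. *Moments.* Invariance under $W\mapsto\omega W$, $|\omega|=1$, gives $\mathbb E\Pi(W)=I$ and $\mathbb E\|R(W)e\|^2=L$. The identity $\mathbb E|\operatorname{tr}W^\ell|^2=\min\{\ell,k\}$ for $\ell\ge1$, see [9, Thm. 2.1], gives

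$$
\mathbb E(\operatorname{tr}\Pi(W)-k)^2\le2\sum_{\ell\ge1}\ell\rho^{2\ell}\le2L^2 .
$$

By conjugation invariance, $e$ may be replaced by a uniformly distributed unit vector. As $\Pi(W)\succeq0$,

$$
\mathbb E(e^*\Pi(W)e)^2=\frac{\mathbb E\big[(\operatorname{tr}\Pi(W))^2+\operatorname{tr}(\Pi(W)^2)\big]}{k(k+1)}\le\frac{2(k^2+2L^2)}{k^2}\le6 .
$$

The first two claims follow because $\|u(W)\|^2\le e^*u(W)$.

ii. *The conditional mean.* Let $U$ equal $W$ on $\mathcal D$ and zero on $\mathcal D^\perp$. Define the projectors $Y=I-U^*U$ and $Z=I-UU^*$. Given the past, $V=W-U$ is a uniformly distributed isometry from the range of $Y$ onto the range of $Z$. Its law is invariant under $V\mapsto\omega V$, $|\omega|=1$, and $R(U+\omega V)$ is analytic for $|\omega|\le1$. Therefore

$$
R:=R(U)=\mathbb E[R(W)\mid\text{past}] .
$$

Moreover, $R(U+\omega V)-R$ contains only positive powers of $\omega$, and its adjoint only negative powers. Hence $(R(W)-R)e$ and $(R(W)-R)^*e$ are orthogonal in expectation. At the end of the game this gives

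$$
\mathbb E\big\|u(W)-\mathbb E[u(W)\mid\mathcal F]\big\|^2\ge\gamma^2\big(L-\mathbb E\|Re\|^2\big).\tag{4.2}
$$

It remains to show $\mathbb E\|Re\|^2\le L/2$.

Put $\varphi=e^*\Pi(U)e$ and $\psi=\operatorname{tr}\Pi(U)$. These are conditional expectations of the quantities in part i. By the Jensen and Cauchy–Schwarz inequalities, at any stage

$$
\mathbb E\varphi=1,\qquad \mathbb E[\varphi\,|\psi-k|]\le\sqrt{12}\,L .\tag{4.3}
$$

We have $\Pi(U)=R^*(I-\rho^2U^*U)R=R(I-\rho^2UU^*)R^*$. A unit vector $z$ in the range of $Z$ satisfies $R^*z=z$, and hence $z^*\Pi(U)z=1$. It follows that

$$
\|YRe\|^2\le\varphi,\qquad\|RZ\|_F^2\le\psi,\qquad\|YRZ\|\le1,\qquad\|RZ\|^2\le L .\tag{4.4}
$$

iii. *One new dimension.* Let $g$ be uniform on the unit sphere of a complex space of dimension $r\ge k/2+2$, and let $\|w\|\le1$. Phase invariance and Hölder's inequality give

$$
\mathbb E\frac{|x^*g|^2}{|1-w^*g|^2}=\sum_{l\ge0}\mathbb E|x^*g|^2|w^*g|^{2l}\le\|x\|^2\,\mathbb E\frac{|g_1|^2}{1-|g_1|^2}=\frac{\|x\|^2}{r-2}\le\frac2k\|x\|^2 .\tag{4.5}
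$$

Split the game into steps that enlarge $\mathcal D$ by one dimension, and let $\delta$ denote the increment of $Re$ in a step. A random query has the same law as an adjoint query at a uniform unit vector in the range of $Z$. So there are only two cases.

An adjoint step adds $zg^*$ to $U$, where $z$ is a chosen unit vector in the range of $Z$ and $g$ is uniform in the range of $Y$. The Sherman–Morrison formula, (4.4) and (4.5) yield

$$
\delta=\frac{\rho\,(g^*Re)\,Rz}{1-\rho g^*Rz},\qquad \mathbb E[\|\delta\|^2\mid\text{past}]\le\frac{2L\varphi}k .\tag{4.6}
$$

A batch step adds $ga^*$, where $a$ is a chosen unit vector in the range of $Y$ and $g$ is uniform in the range of $Z$. With $v=a^*Re$, for every matrix $Q$ determined by the past,

$$
\delta=\frac{\rho\,v\,Rg}{1-\rho a^*Rg},\qquad \mathbb E[\|Q\delta\|^2\mid\text{past}]\le\frac2k|v|^2\|QRZ\|_F^2 .\tag{4.7}
$$

For $Q=I$ the right side is at most $2|v|^2+2\varphi|\psi-k|/k$.

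iv. *One batch.* The orthonormal directions $a_1,a_2,\dots$ of a batch are fixed at its start. Let the subscript $0$ refer to that moment, and let $Q_l$ project onto the span of the $a_i$ with $i>l$. Orthogonality of martingale increments gives

$$
\sum_i\mathbb E_0|v_i|^2=\sum_i|a_i^*R_0e|^2+\sum_l\mathbb E_0\|Q_l\delta_l\|^2\le\varphi_0+\frac1{20}\sum_l\mathbb E_0|v_l|^2 .
$$

Here we used (4.7) and the fact that $Q_lRZ$ has rank at most $k/40$ and norm at most one. Hence $2\sum_i\mathbb E_0|v_i|^2\le3\varphi_0$.

Now sum over the at most $k/40$ steps and $\sigma/100$ batches. By (4.3), (4.6) and (4.7),

$$
\mathbb E\|Re\|^2=1+\sum\mathbb E\|\delta\|^2\le1+\frac{3\sigma}{100}+\frac k{40}\cdot\frac{9L}k\le\frac L2 .
$$

Together with (4.2) and $L\ge1/(4\gamma)$, this proves the lemma. □

### 4.3 Latency Limits Adaptivity

**Lemma 4.4** *Run a method with $T$ rounds on the complex delay lines, and choose a segment uniformly. A player can reproduce the joint law of that segment's $W$ and the transcript, up to $o(1)$ in total variation, with*

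$$
\dim\mathcal D\le2\chi\qquad\text{and at most}\qquad\min\{\chi,\,7T/(d+1)\}\ \text{ batches},
$$

*where $\chi$ is a random variable with $\mathbb E\chi\le14T/b+o(1)$.*

*Proof:* The player draws the other segments itself. It marks some steps of the chosen segment, and $\chi$ counts the calls to marked steps.

If $d\le3$, the player also draws the $O_i$ and marks step $d$. In each round it answers the forward calls to this step by one batch and the adjoint calls by adjoint queries. Then $\mathbb E\chi\le PT/N\le8T/b$, and the claim follows.

Let $d\ge4$ and $\Delta=\lfloor(d-1)/3\rfloor\ge(d+1)/7$. Choose $i_1$ uniformly in $\{1,\dots,\Delta\}$, and mark the steps $i_1$, $i_2=i_1+\Delta$ and $i_3=i_1+2\Delta$. The player will simulate the ideal model, whose law does not depend on $i_1$. Each step is marked for at most one value of $i_1$. Hence

$$
\mathbb E\chi\le \frac{PT}{N\Delta}+o(1)\le\frac{14T}b+o(1).
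$$

Call the interfaces $i\le i_2$ *left*, those with $i_2<i\le i_3$ *middle*, and the others *right*. The player draws $\Sigma$, the columns of $\Theta$ born on the left, and the products of $W$ with the columns born on the right. These are jointly independent of $W$. The columns born in the middle form a Gaussian matrix $\Theta_m$, whose products with vectors are sampled only when needed.

For each hidden vector the player stores the coefficient vector $x$ and the following data.

- On the left it stores $a$ and $\vartheta$.
- On the right it stores $Wa$ and $W\vartheta$.
- In the middle it stores $a$ and a pair $(\vartheta_0,x_m)$ with $\vartheta=\vartheta_0+\Theta_mx_m$.

A vector entering the middle has $x_m=0$, and one born there has $a=\vartheta_0=0$. Linear combinations are tracked linearly. These data answer the calls to steps $0$ and $d$, and determine (4.1) on the left and on the right. In the middle, (4.1) requires only the additional products $\Theta_m^*a$, which the player samples. It remains to handle the marked steps.

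i. *Forward calls to $i_1$ and $i_2$.* At $i_1$ the signal $a$ is put into a queue. At $i_2$ the tag $\vartheta$ is put into the queue. After every $\Delta$th round the queue, if nonempty, is submitted as a batch.

ii. *Adjoint calls to $i_3$.* Two adjoint queries recover $a$ and $\vartheta$ from $Wa$ and $W\vartheta$, and place both in $\mathcal D$.

An output of step $i_1$ cannot contribute to a forward input of step $i_2$ until $\Delta$ rounds later. By then its signal has been submitted. Newborn vectors have signal zero. By induction over the rounds, every signal in the middle lies in $\mathcal D$. In the same way, the part $\vartheta_0$ of every forward input to step $i_3$ lies in $\mathcal D$.

iii. *Adjoint calls to $i_2$ and forward calls to $i_3$.* Here a vector leaves the middle, and $\Theta_mx_m$ must be sampled. We maintain the invariant that all products of this type lie in $\mathcal D$ once sampled. Let $P_1$ project onto the span of the signals to which $\Theta_m^*$ has been applied. Let $P_2$ project onto the span of the vectors to which $\Theta_m$ has been applied. Given the past,

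$$
\Theta_m=P_1\Theta_m+(I-P_1)\Theta_mP_2+(I-P_1)\tilde\Theta(I-P_2),
$$

where $\tilde\Theta$ is standard Gaussian and independent of $W$. The first two terms are known and have range in $\mathcal D$. The component of $\Theta_mx_m$ in $\mathcal D^\perp$ is therefore zero or a centered isotropic Gaussian. It is independent of $W$ and of the component in $\mathcal D$.

One random query supplies the direction of this component, and the player draws the rest. Afterwards $\Theta_mx_m\in\mathcal D$, which preserves the invariant. The tag is now known. For a forward call to $i_3$, both $a$ and $\vartheta$ lie in $\mathcal D$, so $Wa$ and $W\vartheta$ are known as well.

Each marked call enlarges $\mathcal D$ by at most two dimensions, and there are at most $\min\{\chi,T/\Delta\}$ batches. □

*Proof of Theorem 4.1:* We may assume $\mathcal T=T_\varepsilon(P)>0$. Let $d$ attain the maximum in (1.1). If $\mathcal T\le1600(d+b)$, the result follows from Lemma 4.2. Otherwise put

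$$
k=\Big\lfloor\frac{\mathcal T}{8b}\Big\rfloor,\qquad\sigma=\frac{\mathcal T}{16(d+b)} .
$$

Then $100\le\sigma\le k$. Using the index $2k-1$ in (1.1) gives $\mathcal T\le\mathcal T/4+(d+b)(1+s_{2k}(d))$, and so $s_{2k}(d)\ge\sigma$.

Take the complex delay lines with $\alpha_0=-\alpha_1=\sigma/2$ and the costs $\frac12\|u\|^2-\operatorname{Re}e^*u$ and $\frac12\|z\|^2$. These problems lie in $\mathcal C(s)$ and have $2kN\le K\mathcal T$ real control variables. The optimal control of a segment is $u(W)$, and the segment contributes $e^*u(W)$ to $\|\zeta_*\|^2$. Thus $\mathbb E\|\zeta_*\|^2=N\gamma$. By Markov's inequality, the method's output $\hat u$ on a uniformly chosen segment satisfies

$$
\mathbb P\big(\|\hat u-u(W)\|^2>\varepsilon_0\gamma\big)\le\delta_0+\varepsilon_0 .
$$

Suppose $T\le c_1\mathcal T/16$ with $c_1\le1/1400$. Then $T\le c_1kb$ and $T\le c_1(d+b)\sigma$. Run the player of Lemma 4.4, and stop it before it exceeds either limit in Lemma 4.3.

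Since $\mathbb E\chi\le14c_1k+o(1)$, the dimension limit stops it with probability at most $1120c_1+o(1)$. If $d\ge b$, there are at most $14c_1\sigma\le\sigma/100$ batches. If $d<b$, then $\mathbb E\chi\le28c_1\sigma+o(1)$, and the batch limit stops it with probability at most $2800c_1+o(1)$. The stopped player therefore has squared error at most $\varepsilon_0\gamma$, except with probability

$$
p=\delta_0+\varepsilon_0+4000c_1+o(1).
$$

Let $u'$ be a conditionally independent copy of $u(W)$ given $\mathcal F$. Then $\|u(W)-u'\|^2\le4\varepsilon_0\gamma$, except with probability $2p$. Lemma 4.3 and the Cauchy–Schwarz inequality imply

$$
\frac\gamma4\le\mathbb E\|u(W)-u'\|^2\le4\varepsilon_0\gamma+(2p\cdot96\gamma^2)^{1/2}.
$$

This is false if $\varepsilon_0,\delta_0,c_1$ are small absolute constants and $n_0$ is large. □

### 4.4 Deterministic Methods

The next result shows that randomization is necessary. It uses the resisting oracle of [17], with a chain stretched across the time steps as in [5].

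**Theorem 4.5** *If $s_{2k}(d)\ge8k$ for some $k\ge1$, then every deterministic method that attains accuracy $0.4$ on $\mathcal C(s)$ needs at least $2k(d+1)$ rounds, for every $P$.*

*Proof:* Use one segment. Form a path that starts at a control vertex, passes interfaces $1,\dots,d$ to an observation vertex, and returns through new vertices at interfaces $d,\dots,1$ to a new control vertex. Continue until there are $2k$ control vertices. Each vertex is a unit vector in its space, and vertices in the same space are orthogonal. Each edge is a rank-one term of the corresponding time step. Its weight is $1$, except that the two edges at an observation vertex have weights $4k$ and $-4k$.

In these coordinates $z_l=4k(u_l-u_{l+1})$, so the problem lies in $\mathcal C(s)$. Minimize $\frac12\|u\|^2-u_1+\frac12\|z\|^2$. The Hessian is an M-matrix, so the solution is nonnegative. Summing the optimality equations gives

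$$
\sum_lu_l=1,\qquad 16k^2(u_l-u_{l+1})=1-\sum_{i\le l}u_i\in[0,1].
$$

Hence $3/(8k)\le u_l\le5/(8k)$ for all $l$, and $\|\zeta_*\|^2=u_1$.

Fix the first vertex at the start. After the inputs of round $t$ are known, choose vertex $t+1$ orthogonal to all inputs and vertices so far in its space. The answers of round $t$ then involve only the first $t+1$ vertices. Spaces of dimension $O(PT+k)$ suffice.

If $T<2k(d+1)$, the last $k$ control vertices are still free at the end, and can also be chosen orthogonal to the output. The squared relative error is then at least $9/40>0.4^2$. □

## 5 Examples

### 5.1 The Range of Linear Speed-Up

Assume $s_1(0)>\varepsilon$ and define

$$
\mathcal I=\min_{k\ge0}\{1+k+s_{k+1}(0)\},\qquad \mu(j)=\max_{d:\ s_1(d)>\varepsilon}d\,\big(1+s_{\lfloor j\rfloor+1}(d)\big).
$$

The number $\mathcal I$ plays the role of an iteration count. For a problem's smallest profile, $s_k(0)\le\sigma_k(G)$. So, up to a constant, $\mathcal I$ is at most the classical estimate for conjugate gradients with outlying eigenvalues [1]. The number $\mu(j)$ measures the memory left after $j$ modes are removed.

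**Corollary 5.1** *We have $K\mathcal I\le T_\varepsilon(1)\le2K\mathcal I$, and*

$$
\tfrac12T_\varepsilon(P)\le\min_{j\ge\mathcal I}\Big\{\frac{jK}P+\mu(j)\Big\}\le2T_\varepsilon(P).
$$

*Proof:* The lag $d=0$ gives $T_\varepsilon(P)\ge b\,\mathcal I$. Monotonicity in $d$ gives $T_\varepsilon(1)\le2K\mathcal I$. For $j\ge\mathcal I$, the choice $k=\lfloor j\rfloor$ satisfies $1+s_{k+1}(d)\le\mathcal I$, so $T_\varepsilon(P)\le2jb+\mu(j)$. For $j=T_\varepsilon(P)/b$, every minimizer in (1.1) is at most $j$, so $\mu(j)\le T_\varepsilon(P)$. □

Thus, up to logarithms, linear speed-up is possible exactly as long as $P\mu(j)=O(K\mathcal I)$ for some $j=O(\mathcal I)$.

### 5.2 Dynamics without Dissipation

Let $s_k(d)=\sigma k^{-a}$ for all $d$, with $\sigma\ge1$ and $a>0$. The maximum in (1.1) is attained at $d=K-1$. Balancing at $k+1\approx(\sigma P)^{1/(1+a)}$ gives

$$
T_\varepsilon(P)\asymp K\Big(1+(\sigma P^{-a})^{1/(1+a)}\Big),\qquad \frac{T_\varepsilon(1)}{T_\varepsilon(P)}\asymp\min\{P^a,\sigma\}^{1/(1+a)} .
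$$

For large $\sigma$, Theorem 4.5 shows that deterministic methods need order $K\sigma^{1/(1+a)}\asymp T_\varepsilon(1)$ rounds for every $P$.

As an example, let $\Delta t=t_f/K$, let $\beta$ be the control penalty, and put $B_t=\Delta t\,\beta^{-1/2}\tilde B_t$. Suppose that $\tilde B_t$ has $n_u$ columns of norm at most one, $\|A_t\|\le1$, $\|C_t\|\le1$ and $D_t=0$. This includes energy-conserving discretizations of wave and transport equations with $n_u$ actuators. Then $\|G\|_F\le\sigma:=t_f(n_u/\beta)^{1/2}$, so the profile applies with $a=1/2$. Up to logarithms, Algorithm 1 needs

$$
K\big(1+\sigma^{2/3}P^{-1/3}\big)
$$

rounds, independently of the spatial mesh. The lower bounds concern the whole profile class, and an individual equation may be easier.

### 5.3 Parabolic Dynamics without a Spectral Gap

Let $\mathcal L$ be symmetric with eigenvalues $0\le\lambda_1\le\lambda_2\le\dots$. The backward Euler method gives

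$$
G_{t,t'}=\Delta t\,\beta^{-1/2}\,\tilde C_t(I+\Delta t\,\mathcal L)^{-(t-t'+1)}\tilde B_{t'},\qquad t\ge t',
$$

where we assume only $\|\tilde B_t\|,\|\tilde C_t\|\le1$.

Fix $k$ with $\lambda_{k+1}>0$, and put $\alpha=(1+\Delta t\lambda_{k+1})^{-1}$ and $\theta=\beta^{-1/2}/\lambda_{k+1}$. The first $k$ modes contribute rank at most $k$ to each Hankel matrix. The others contribute norm at most

$$
\Delta t\,\beta^{-1/2}\frac{\alpha^{d+1}}{1-\alpha^2}\le\theta\alpha^d .
$$

Since $d\alpha^d\le1/(\Delta t\lambda_{k+1})$, the smallest profile satisfies

$$
T_\varepsilon(P)\le K\Big(1+\frac{1+k+\theta}P+\frac{\theta}{t_f\lambda_{k+1}}\Big).
$$

Suppose $\beta\le1$ and $\lambda_{k+1}\gtrsim k^{2/3}$, as for diffusion in three dimensions. The choice $k\approx\beta^{-3/10}$ then gives

$$
T_\varepsilon(P)\lesssim K\big(1+\beta^{-3/10}P^{-1}+\beta^{-1/10}t_f^{-1}\big).
$$

This bound decreases like $1/P$ until $P\approx\min\{\beta^{-3/10},\,t_f\beta^{-1/5}\}$. It allows $\lambda_1=0$, as with Neumann boundary conditions, and arbitrary control and observation regions.

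## 6 Conclusions

For DTOC problems with black-box linear dynamics, strongly convex control costs and smooth convex observation costs, the lagged Hankel singular values determine the worst-case number of rounds on $P\le K$ processors, up to logarithmic factors. Decay in the lag and decay in the index both permit speed-up. Without decay in the lag, attaining this speed-up requires randomization.

The bounds count time steps only. Algorithm 1 also stores low-rank factors and solves the coarse problems (3.2), and we have not studied this cost or tested the method numerically. The sharp logarithmic factors and a corresponding law for nonlinear dynamics remain open.
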